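# Koopman-based control using rational feedback: A parity condition for global stabilization of bilinear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sum-of-squares (SOS) designs for bilinear Koopman models search for a rational controller that stabilizes the model globally. In this paper, we determine when such a controller exists, without fixing its degree or the form of the Lyapunov function. We consider static rational controllers that are proper, i.e., whose denominator has a positive definite leading form and at least the degree of the numerator. For almost every continuous-time bilinear system with $n$ states and $4\le m\le n-2$ unconstrained inputs, a proper controller achieving global exponential stability exists if and only if the positive real eigenvalues of the drift satisfy a finite parity condition. The controller then tolerates sufficiently fast sampling and sufficiently small proportional model errors on the whole state space. The condition extends the parity interlacing property of linear control theory, and it is necessary for almost every system with any number of inputs. It fails on an open set of systems, almost all of which are controllable. We prove existence and do not bound the required degree.

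**Keywords:** Koopman operator, bilinear systems, rational feedback, parity interlacing

## I. Introduction

Koopman-based control replaces a nonlinear control-affine system by a bilinear model with a bounded residual. Strässer, Berberich, and Allgöwer [1] proposed to stabilize this model globally by a rational state feedback, which they compute from an SOS program. Their design builds on [2] and has since been used in further data-driven schemes [3], [4]. If the program is infeasible, they suggest raising the degree, and they leave open how feasibility depends on the structure of the system. Behind this lies a more basic question: does the system admit a globally stabilizing rational controller at all?

Exact stabilizability conditions for bilinear systems are known in the plane [5], [6]. In higher dimensions, the available results mostly concern a fixed class of Lyapunov functions. For instance, [7] shows that a quadratic control Lyapunov function for a homogeneous single-input model requires a stabilizing constant input. The topological conditions in [8]–[10] do not depend on a Lyapunov function, but they are only necessary. The same applies to their refinement for homogeneous feedback in [11].

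In this paper, we answer the question for proper rational controllers and almost all continuous-time bilinear systems with $4\le m\le n-2$ inputs. A proper controller extends continuously to projective space. There, it has to avoid all steady states other than the origin and all invariant directions at infinity that do not decay. We show that a signed count of these two objects is the only obstruction. If the count has the right value, a rational controller achieves the global and robust guarantee sought in [1] for small sampling periods and error bounds. Otherwise, no degree and no Lyapunov function can succeed with a proper controller. To our knowledge, this is the first exact condition of this kind for generic bilinear systems of arbitrarily large dimension.

Several ideas are borrowed. The role of invariant directions goes back to [11], and our condition generalizes the parity interlacing property of Youla, Bongiorno, and Lu [12]. The sufficiency proof follows the pattern of convex integration [13]. It uses the approximation of Lie brackets by oscillating inputs [14], [15] and a jet argument in the style of Tougeron [16].

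Section II introduces the systems, the controllers, and the parity condition. Section III contains the main result, which Section IV transfers to lifted nonlinear systems. We discuss examples in Section V and conclude in Section VI. The Appendix proves the deformation result needed for sufficiency.

*Notation:* Real projective space is $\mathbb P^n=\mathbb R^n\cup\mathbb P^{n-1}$, where $[v]\in\mathbb P^{n-1}$ is the point at infinity in direction $\pm v$. We write $\Psi^*X=(D\Psi)^{-1}X\circ\Psi$ for the pullback of a vector field, $e^{sX}$ for its flow, and $H_c^*$ for integer cohomology with compact supports. "Almost every" refers to Lebesgue measure on the system matrices. The origin is globally exponentially stable (GES) if $\|x(t)\|\le Ce^{-\gamma t}\|x(0)\|$ for some $C,\gamma>0$. The constant $C$ may change from line to line.

## II. Problem setting

We consider the bilinear system
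$$\dot x=F(x,u)=M(u)x+B_0u=Ax+G(x)u,\tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $M(u)=A+\sum_{i=1}^m u_iB_i$, and $G$ has the columns $g_i(x)=B_ix+B_0e_i$. The associated uncertain discrete-time model is
$$x_+=x+\Delta t\,F(x,u)+r(x,u),\qquad \|r(x,u)\|\le c\,\Delta t\,(\|x\|+\|u\|).\tag{2}$$
Every discrete-time bilinear system is the nominal part of such a model. As in [1], the controller is
$$\mu(x)=\frac{1}{u_\mathrm d(x)}L(x)x,\tag{3}$$
with a polynomial matrix $L$ of degree at most $2\alpha-1$ and a positive polynomial $u_\mathrm d$ of degree $2\alpha$. We call (3) *proper* if the terms of degree $2\alpha$ in $u_\mathrm d$ form a positive definite form. Both denominators used in [1] have this property. A proper controller extends smoothly to $\mathbb P^n$.

The steady states and the invariant directions of (1) are
$$\mathcal E=\{(x,u)\mid F(x,u)=0\},\qquad \mathcal P=\{([v],u)\mid M(u)v=\lambda v\text{ for some }\lambda\in\mathbb R\}.$$
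Let $\mathcal P_+$ and $\mathcal P_0$ be the parts of $\mathcal P$ with $\lambda>0$ and $\lambda=0$. Then
$$\mathcal W=\mathcal E\cup\mathcal P_0\cup\mathcal P_+$$
is a closed semialgebraic subset of $\mathbb P^n\times\mathbb R^m$.

**Assumption 1.** The eigenvalues of $A$ are simple and nonzero. Zero is a regular value of $F$ and, on $v\ne0$, of the maps $(v,u)\mapsto M(u)v$ and $(v,\lambda,u)\mapsto M(u)v-\lambda v$.

Under Assumption 1, $\mathcal E$ and $\mathcal P$ are $m$-dimensional manifolds. To see how they meet, take a chart $x=(1,\zeta)/w$ at infinity, after permuting coordinates if necessary. Then (1) becomes
$$\dot\zeta=\phi,\qquad \dot w=-w\lambda,\qquad\text{where}\quad \begin{bmatrix}\lambda\\ \phi+\lambda\zeta\end{bmatrix}=M(u)\begin{bmatrix}1\\ \zeta\end{bmatrix}+wB_0u.\tag{4}$$
The map $(\zeta,w,u)\mapsto(\phi,\lambda,w)$ is a submersion along $\mathcal P_0$. Within $\{\phi=0\}$, the set $\mathcal W$ equals $\{\lambda=0\}\cup\{w=0,\ \lambda\ge0\}$. Hence, two branches of $\mathcal E$ and one branch of $\mathcal P_+$ meet at each point of $\mathcal P_0$.

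We call the finitely many connected components of $\mathcal E$ and $\mathcal P_+$ *sheets*. Let $\Gamma$ be the abelian group generated by the sheets, subject to
$$[P]=[E']+[E'']\tag{5}$$
whenever the three branches at a point of $\mathcal P_0$ belong to $P\subseteq\mathcal P_+$ and $E',E''\subseteq\mathcal E$. The case $E'=E''$ is allowed.

Let $E_0$ be the sheet through $(0,0)$. Let $\lambda_1>\dots>\lambda_p$ be the positive real eigenvalues of $A$, with eigenvectors $v_j$, and let $P_j$ be the sheet through $([v_j],0)$. The *parity condition* is the following identity in $\Gamma$:
$$[P_1]-[P_2]+\dots+(-1)^{p-1}[P_p]=\begin{cases}0,&p\text{ even},\\ 2[E_0],&p\text{ odd}.\end{cases}\tag{6}$$
For rational data, the sheets and their adjacencies are computable [17]. Checking (6) then amounts to solving a linear system over the integers.

For sufficiency, we need a second assumption. Define $\operatorname{rk}(x)=\operatorname{rank}G(x)$ and $\operatorname{rk}([v])=\operatorname{rank}[v\ \ B_1v\ \cdots\ B_mv]-1$.

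**Assumption 2.**

(a) The pair $(A,B_0)$ is stabilizable, and $g_1,\dots,g_m$ generate the Lie algebra of all affine vector fields.

(b) We have $\operatorname{rk}\ge3$ on $\mathbb P^n$.

(c) The closed set $\mathcal N=\{(\xi,u)\in\mathcal W\mid\operatorname{rk}(\xi)<m\}$ has dimension at most $m-2$ and contains no point with $u=0$.

In particular, (c) implies that $B_0$ has full column rank.

**Lemma 3.** *Assumption 1 holds for almost every system (1). If $4\le m\le n-2$, so does Assumption 2.*

*Proof.* The conditions on the eigenvalues and on $(A,B_0)$ are generic. The three maps in Assumption 1 are submersions with respect to $(A,B_0)$, except for $F$ at $(0,0)$, where invertibility of $A$ suffices. Thus, parametric transversality yields Assumption 1.

The Lie algebra condition is Zariski open, so one example suffices. Take $g_1=Dx$ with $D=\operatorname{diag}(2,4,\dots,2^n)$, let $g_2$ be the linear field whose matrix has all entries one, and let $g_3=e_1$. The differences $2^i-2^j$, $i\ne j$, are distinct. Hence, linear combinations of repeated brackets of $g_1$ with $g_2$ yield all off-diagonal matrix units. With $g_1$ and $g_3$, these generate all affine fields.

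For fixed $x$, the matrix $G(x)$ depends linearly and surjectively on the data. Rank at most two has codimension $(n-2)(m-2)>n$. At infinity, the codimension is $(n-3)(m-2)>n-1$. This proves (b).

If $x\neq0$ is a steady state with $\dim\ker G(x)=j\ge1$, then $[Ax\ \ G(x)]$ has rank $m-j$, which has codimension $(j+1)(n-m+j)$. The steady-state inputs at $x$ form a $j$-dimensional set. Generically, this part of $\mathcal N$ thus has dimension at most
$$n-(j+1)(n-m+j)+j\le 2m-n-1.$$
At infinity, the same count with $n-1$ in place of $n$ gives $2m-n\le m-2$. Finally, $\operatorname{rk}=m$ holds generically at the origin and at the finitely many eigendirections of $A$. ∎

## III. Rational controllers for bilinear systems

The following theorem is our main result. By Lemma 3, both parts apply to almost every system with $4\le m\le n-2$.

**Theorem 4.** *Suppose Assumption 1 holds.*

*(i) Let a proper controller render the origin GES for (1), or for its sample-and-hold implementation with some $\Delta t>0$, or for (2) with $r=0$ and some $\Delta t>0$. Then (6) holds.*

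*(ii) Conversely, suppose Assumption 2 and (6) hold. Then there are a controller (3) with $u_\mathrm d=(1+\|x\|^2)^\alpha$ and constants $c,\Delta t_0>0$ with the following properties. The origin of (1) is GES. For every $\Delta t\in(0,\Delta t_0]$, it is also GES under sample-and-hold and for (2), uniformly over all admissible residuals.*

The proof uses a deformation result for systems with one additional scalar state $\rho$. We call a vector field or diffeomorphism on $\mathcal B\times\mathbb R$ *invariant* if it commutes with translations in $\rho$. Supports are understood in $\mathcal B$, and $\bar X$ denotes the projection of $X$ to $\mathcal B$.

**Proposition 5.** *Let $\mathcal B$ be a real-analytic manifold and $G=[g_1\cdots g_m]$ a tuple of analytic invariant fields. Suppose that, at every point, the $g_i$ and their iterated brackets span the tangent space of $\mathcal B\times\mathbb R$, and the $\bar g_i$ span at least three dimensions. Let $O\subseteq\mathcal B$ be open. Let $X_s$, $s\in[0,1]$, be a smooth family of invariant fields that is independent of $s$ outside a compact subset of $O$ and satisfies $\bar X_s\ne0$ on $O$.*

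*Then, for every $\varepsilon>0$, there are an invariant diffeomorphism $\Psi$ and a smooth family $\kappa_s:\mathcal B\to\mathbb R^m$ with $\kappa_0=0$, both compactly supported in $O$, such that*
$$\|\Psi^*(X_0+G\kappa_1)-X_1\|\le\varepsilon$$
*and the projection of $X_0+G\kappa_s$ has no zero in $O$ for any $s$.*

Proposition 5 is proved in the Appendix.

*Proof of Theorem 4.* For a continuous feedback $k:\mathbb P^n\to\mathbb R^m$, define
$$\sigma_k:\mathcal W\to\mathbb R^m,\qquad \sigma_k(\xi,u)=u-k(\xi).$$
Its zeros are the closed-loop equilibria and the closed-loop invariant directions with $\lambda\ge0$.

**Step 1: $\Gamma$ is a cohomology group.** Both $\mathcal E$ and $\mathcal P$ are regular zero sets of an input-dependent vector field $X(\xi,u)$, namely $F$ on $\mathbb R^n$ and the field induced by $M(u)$ on $\mathbb P^{n-1}$. Since
$$\det\begin{bmatrix}-X_\xi&-X_u\\-K&I\end{bmatrix}=\det\big(-(X_\xi+X_uK)\big),$$
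they carry a preimage orientation with the following property. At a nondegenerate closed-loop equilibrium with Jacobian $J$, the local degree of $\sigma_k$ is $\operatorname{sign}\det(-J)$.

Applying this rule to the field (4) gives the same orientations on $\mathcal E$ and $\mathcal P_+$. Indeed, on $\mathcal P_+$ the additional eigenvalue of $-J$ is $\lambda>0$. Up to a common sign, the three branches at $\mathcal P_0$ are therefore oriented as parts of the boundary of $\{w\lambda>0\}$ in $\{\phi=0\}$. Thus, the two branches of $\mathcal E$ induce the same orientation on $\mathcal P_0$, and $\mathcal P_+$ induces the opposite one.

In the exact sequence
$$H_c^{m-1}(\mathcal P_0)\to H_c^m(\mathcal E\sqcup\mathcal P_+)\to H_c^m(\mathcal W)\to0,$$
the middle group is free on the sheets. The first map sends the generator of a component of $\mathcal P_0$ to $\pm([P]-[E']-[E''])$. Hence, $H_c^m(\mathcal W)=\Gamma$.

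Since $k$ is bounded, $\sigma_k$ is a proper map and is properly homotopic to $\sigma_0$. The pullback $\omega\in\Gamma$ of the generator of $H_c^m(\mathbb R^m)$ is therefore independent of $k$. For $k=0$, the zero at the origin has degree $\operatorname{sign}\det(-A)=(-1)^p$. The zero at $[v_j]$ has degree $\operatorname{sign}\prod_\nu(\lambda_j-\nu)=(-1)^{j-1}$, where $\nu$ runs over the other eigenvalues of $A$. Consequently,
$$\omega=(-1)^p[E_0]+\sum_{j=1}^p(-1)^{j-1}[P_j],$$
and (6) is equivalent to $\omega=[E_0]$.

**Step 2: Proof of (i).** In all three settings, a zero of $\sigma_\mu$ in $\mathcal E$ gives a constant solution, so it is $(0,0)$.

Suppose $M(\mu([v]))v=\lambda v$ with $\lambda\ge0$. Take the solution starting at $sv$, divide it by $s$, and let $s\to\infty$. On finite time intervals, it converges to $e^{\lambda t}v$, or to $(1+\Delta t\lambda)^jv$ at step $j$ of (2). This contradicts GES. Hence, $(0,0)$ is the only zero of $\sigma_\mu$.

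Let $J=A+B_0D\mu(0)$. For (1) and (2), exponential stability implies that $J$ is Hurwitz. Under sample-and-hold, $I+SJ$ is Schur with $S=\int_0^{\Delta t}e^{At}\,\mathrm dt$, so $\det(-SJ)>0$. Moreover, $\det S\ge0$, since the real eigenvalues of $A$ contribute positive factors and the others occur in conjugate pairs. In all cases $\det(-J)>0$, and thus $\omega=[E_0]$.

**Step 3: Removing all other zeros.** We turn to (ii). Choose $K$ such that $A_K=A+B_0K$ is Hurwitz. Let $k$ equal $Kx$ near the origin and vanish outside a small ball on which $G$ has full column rank. Then $\sigma=\sigma_k$ has no zero on $\mathcal N$, and it has an isolated zero of degree one at $(0,0)$.

Let $D\subset\mathcal E\setminus\mathcal N$ be a small closed disk around $(0,0)$ without further zeros, and put $\mathcal U=\mathcal W\setminus(\mathcal N\cup D)$. The remaining zeros form a compact subset of $\mathcal U$. They define a class in $H_c^m(\mathcal U)$ whose image in $\Gamma$ is $\omega-[E_0]=0$. By Assumption 2(c), $H_c^{m-1}(\mathcal N\cup D)=0$, so the class itself vanishes.

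It therefore vanishes in $H^m(\mathcal C,\partial\mathcal C)$ for a sufficiently large compact semialgebraic set $\mathcal C\subset\mathcal U$. Hopf's extension theorem [18, Ch. 8] states that a map from a subcomplex of an $m$-dimensional polyhedron to $S^{m-1}$ extends if this relative class vanishes. We can thus change $\sigma$ inside $\mathcal C$ so that $(0,0)$ is its only zero.

Outside $\mathcal N$, a point $(\xi,u)\in\mathcal W$ is determined by $\xi$. Hence, the bounded function $u-\sigma$ depends only on $\xi$. Let $R$ exceed its supremum norm. The function descends continuously to the compact projection of $\mathcal W\cap\{\|u\|\le R\}$. Extend it to $\mathbb P^n$ with norm below $R$, keeping the value $Kx$ near the origin, and smooth it. We obtain a smooth $k_0:\mathbb P^n\to\mathbb R^m$ for which $\sigma_{k_0}$ vanishes only at $(0,0)$.

**Step 4: Stability at infinity.** Identify $(\mathbb R^n\setminus\{0\})/\{\pm1\}$ with $\mathbb P^{n-1}\times\mathbb R$ by $\rho=\log\|x\|$. By Assumption 2(a),(b), the fields $B_ix$ satisfy the hypotheses of Proposition 5.

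Let $X_0=M(k_0([x]))x$ and $O=\{\bar X_0\ne0\}$. By Step 3, the $\rho$-component $\ell$ of $X_0$ is negative wherever $\bar X_0=0$. Hence, there is a smooth $a$ with compact support in $O$ and $\ell-a<0$ everywhere. Apply Proposition 5 to $X_s=X_0-s\,a\,\partial_\rho$ with small $\varepsilon$. Then
$$V_\infty=\exp(2\rho\circ\Psi^{-1})$$
is smooth on $\mathbb R^n\setminus\{0\}$, positive, and homogeneous of degree two. It decreases strictly along $M(k_\infty([x]))x$, where $k_\infty=k_0+\kappa_1$. Moreover,
$$M\big(k_0([x])+\kappa_s([x])\big)x\ne0\qquad\text{for all }x\ne0,\ s\in[0,1].\tag{7}$$

Let $\beta=\beta(\|x\|/R)\in[0,1]$ pass smoothly from zero on $\|x\|\le R$ to one on $\|x\|\ge2R$, and define
$$k_1(x)=(1-\beta)k_0(x)+\beta k_0([x])+\kappa_\beta([x]).$$
On $\|x\|\ge R$, the field $F_1(x)=F(x,k_1(x))$ differs from (7) with $s=\beta$ by $o(1)\|x\|$ as $R\to\infty$. For large $R$, it therefore vanishes only at the origin. Furthermore, $\mathrm dV_\infty(F_1)\le-\eta\|x\|^2$ for some $\eta>0$ and all sufficiently large $x$.

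**Step 5: Stability in between.** Choose a quadratic Lyapunov function $V_0\le V_\infty$ for $A_K$. Let $V=(1-\chi)V_0+\chi V_\infty$, where $\chi(\|x\|)$ is nondecreasing, zero near the origin, and one near infinity. Then $\mathrm dV(x)x>0$ for $x\ne0$. A partition of unity between $F_1$ and $-x$ yields a field $W$ with $\mathrm dV(W)<0$ for $x\neq0$ that equals $F_1$ near the origin and for $\|x\|\ge R_1$.

We claim that, after a further change of $k_1$, the fields $F_1$ and $W$ are homotopic through nonvanishing fields, with support in a compact shell. Restrict each field to the sphere of radius $\varrho$ and divide by $\varrho$. This gives two paths, parametrized by $\varrho\in[0,R_1]$, in the space of continuous maps $S^{n-1}\to\mathbb R^n\setminus\{0\}$. Both start at $A_K$, and they have the same endpoint.

Assumption 2(b) implies $n\ge4$. By the evaluation fibration, the fundamental group of this space at $A_K$ is a quotient of $\pi_n(S^{n-1})=\mathbb Z/2$. Since the $J$-homomorphism $\pi_1(SO(n-1))\to\pi_n(S^{n-1})$ is onto [19], the group is generated by the loop $A_KQ_t$, where $Q_t$ performs one full rotation in a plane.

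Choose this plane in the image of $A_K^{-1}B_0$. Then $A_KQ_t=A+B_0K_t$ for a loop of gains $K_t$ based at $K$. If the two paths are not homotopic, let $k_1$ equal $K_tx$ on $\delta\le\|x\|\le2\delta$, with $t$ running through the loop as $\|x\|$ increases. There, $F_1=A_KQ_tx+O(\|x\|^2)$. For small $\delta$, this creates no equilibrium and changes the homotopy class as required. The claim follows.

Next, give $g_i$ the $\rho$-component $\operatorname{tr}B_i$. This assignment is a Lie algebra homomorphism on affine fields, and its image spans $\mathbb R^{n+1}$ at every point. Thus, Proposition 5 applies with $\mathcal B=\mathbb R^n$ and the homotopy just constructed. Let $\bar\Psi$ be the projection of the resulting diffeomorphism. For small $\varepsilon$, the function $\tilde V=V\circ\bar\Psi^{-1}$ decreases strictly under the feedback $k=k_1+\kappa_1$.

Near the origin, $\tilde V=V_0$ and $k=Kx$. Near infinity, $\tilde V=V_\infty$ and $k=k_\infty([x])$. Hence, $k$ is continuous on $\mathbb P^n$, the function $\tilde V$ has positive quadratic lower and upper bounds and a bounded Hessian, and, for some $\eta>0$,
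$$\mathrm d\tilde V\big(F(x,k(x))\big)\le-3\eta\|x\|^2\qquad\text{on }\mathbb R^n.\tag{8}$$

**Step 6: Rational approximation and sampling.** Write
$$k(x)=\frac{Kx+\|x\|^2h(x)}{1+\|x\|^2}.$$
The function $h$ is continuous on $\mathbb P^n$, and it equals $Kx$ near the origin. The functions $q(x)/(1+\|x\|^2)^\alpha$ with $\deg q\le2\alpha$, $\alpha\in\mathbb N$, form a unital algebra that separates the points of $\mathbb P^n$. By the Stone–Weierstrass theorem, $h$ can be approximated uniformly by such functions.

This yields a controller $\mu$ of the asserted form with $\|\mu-k\|\le\delta\|x\|^2/(1+\|x\|^2)$, where $\delta$ is arbitrarily small. Since $\|G(x)\|\le C(1+\|x\|)$, inequality (8) holds for $\mu$ with $2\eta$ in place of $3\eta$. Hence, (1) is GES.

The controller is bounded, and $\|\mu(x)\|+\|F(x,\mu(x))\|\le C\|x\|$. Taylor's formula along (2) gives, for $c,\Delta t\le1$,
$$\tilde V(x_+)-\tilde V(x)\le\Delta t\,(-2\eta+Cc+C\Delta t)\|x\|^2.$$
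This proves GES of (2) for small $c$ and $\Delta t$. Under sample-and-hold, Grönwall's inequality gives $\|x(t)-x_j\|\le C\Delta t\|x_j\|$ on the interval following the sample $x_j$. The samples therefore satisfy (2) with $\|r\|\le C\Delta t^2\|x_j\|$, which is admissible for small $\Delta t$. ∎

Two special cases are worth recording. If $A$ has no positive real eigenvalue, then (6) holds trivially. If $\mathcal E$ is connected, every sheet of $\mathcal P_+$ that reaches $\mathcal P_0$ equals $2[E_0]$ in $\Gamma$. Then (6) holds if and only if each remaining sheet of $\mathcal P_+$ carries equally many $\lambda_j$ with odd and with even index.

Theorem 4 also shows that sampling is irrelevant to existence under Assumptions 1 and 2: if a proper controller works for one sampling period, then some proper controller works for all sufficiently small ones. Moreover, the denominators $(1+\|x\|^2)^\alpha$ always suffice. The theorem does not bound $\alpha$, $c$, or $\Delta t_0$, and its controller may have very large gains.

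## IV. Koopman-based control via rational feedback

We now consider a nonlinear system $\dot x=f(x)+\sum_i f_i(x)u_i$ with locally Lipschitz vector fields. Let $\Phi:\mathbb R^n\to\mathbb R^N$ be a $C^1$ lifting with $\Phi(0)=0$ whose first $n$ components are $x$. Suppose that
$$\tfrac{\mathrm d}{\mathrm dt}\Phi(x)=F(\Phi(x),u)+r_\mathrm c(x,u),\qquad\|r_\mathrm c(x,u)\|\le c'(\|\Phi(x)\|+\|u\|)\tag{9}$$
for all $x$ and $u$, where $F$ is a bilinear model of dimension $N$.

**Corollary 6.** *Suppose the model $F$ satisfies Assumptions 1 and 2 and condition (6). Then there are a proper controller $\mu$ and constants $c',\Delta t_0,C,\gamma>0$, depending only on the model, with the following property. If (9) holds and $0<\Delta t\le\Delta t_0$, then the sampled feedback $u(t)=\mu(\Phi(x(j\Delta t)))$, $t\in[j\Delta t,(j+1)\Delta t)$, yields*
$$\|x(t)\|\le Ce^{-\gamma t}\|\Phi(x(0))\|.$$

*Proof.* Take $\mu$ and $c$ from Theorem 4, set $c'=c/2$, and write $z=\Phi(x)$. Since $\mu$ is bounded and $\|\mu(z)\|\le C\|z\|$, Grönwall's inequality gives $\|z(t)-z_j\|\le C\Delta t\|z_j\|$ between samples. Hence, the samples satisfy (2) with
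$$\|r\|\le(c'\Delta t+C\Delta t^2)(\|z_j\|+\|u_j\|).$$
For small $\Delta t$, the Lyapunov estimate of Step 6 applies. Finally, $\|x\|\le\|z\|$. ∎

Data typically certify (9) only on a region $\mathbb X$. The conclusion then holds whenever the closed ball of radius $C\|\Phi(x(0))\|$ lies in the interior of $\mathbb X$.

Conversely, if the model satisfies Assumption 1 and violates (6), then every global design for it with a proper controller is infeasible, however small the error bound is. This is a statement about the model. The nonlinear system may still be stabilizable, since it evolves only on $\Phi(\mathbb R^n)$.

## V. Examples

### A. Oscillatory instabilities

Let $4\le m\le n/2$. Suppose $A$ has an eigenvalue $\nu$ with positive real part, but no positive real eigenvalue. By Theorem 4, almost every such system has a globally and robustly stabilizing rational controller.

The SOS program in [1, Thm. 2] cannot find it. Its corner blocks imply that $I+\Delta t(A+G(z)K(z))$ is Schur for every $z\in\mathbb R^n$, with a suitable gain $K(z)$. Let $y$ be a left eigenvector for $\nu$. Then $y^*G(z)=0$ consists of $2m\le n$ real affine equations in $z$ and is generically solvable. At a solution, the matrix has the eigenvalue $1+\Delta t\,\nu$ for every gain. For these systems, the limitation lies in the certificate and not in the controller class.

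### B. Systems without a rational stabilizer

Next, we give an open set on which properness is not what causes the failure.

**Proposition 7.** *Let $1\le m\le n-1$. Suppose $(A,B_1,\dots,B_m)$ is sufficiently close to*
$$A^\circ=e_1e_1^\top,\qquad B_i^\circ=e_1e_{i+1}^\top+e_{i+1}e_1^\top,$$
*and let $B_0$ be arbitrary. Then, for any $c,\Delta t>0$, no continuous semialgebraic feedback renders (2) GES for all admissible residuals.*

*Proof.* For $u_0\ge0$ and $u_0^2+\|u\|^2=1$, the symmetric matrix $u_0A^\circ+\sum u_iB_i^\circ$ has the eigenvalue $\frac12(u_0+\sqrt{u_0^2+4\|u\|^2})\ge1$. Its other eigenvalues are nonpositive. By compactness and scaling, the perturbed matrix $M(u)$ has a simple real eigenvalue $\lambda(u)\ge\frac12\sqrt{1+\|u\|^2}$ with a continuous semialgebraic unit eigenvector $v(u)$.

Suppose $\mu$ is such a feedback. For each $s>0$, the map $u\mapsto\mu(s\,v(u))$ is bounded and continuous, so it has a fixed point $u(s)$. We choose $u(s)$ semialgebraically. Then $v_s=v(u(s))$ is bounded and semialgebraic, and thus converges as $s\to\infty$.

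The nominal successor of $s\,v_s$ is
$$s'v_s+\Delta t\,B_0u(s),\qquad s'=\big(1+\Delta t\,\lambda(u(s))\big)s.$$
GES bounds its norm by $Cs$. Together with $\|u\|\le2\lambda(u)$, this shows that $\lambda(u(s))$ and $u(s)$ are bounded for large $s$. The successor therefore differs from $s'v_{s'}$ by $o(s)$. For large $s$, an admissible residual keeps the state on the curve $s\mapsto s\,v_s$, along which it diverges. ∎

Proposition 7 covers all controllers (3) and all continuous piecewise affine controllers with finitely many pieces. For $m\ge3$, almost all of these systems are completely controllable, because the inputs are unconstrained and the $g_i$ generate all affine fields. Under Assumption 1, the graph of $[v(u)]$ is a sheet that carries only $\lambda_1$ and occurs in no relation (5). Hence, (6) fails as well.

### C. A single valve

Finally, consider $\dot x=Ax+b(1+d^\top x)u$. Suppose that $H(s)=d^\top(sI-A)^{-1}b$ is minimal with $H(0)\ne0$, and that $A$ has simple nonzero eigenvalues. Then Assumption 1 holds.

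The sheets of $\mathcal P_+$ are parametrized by $u=1/H(\lambda)$. They correspond to the intervals into which the real zeros of $H$ divide $(0,\infty)$. The set $\mathcal E$ has two sheets $E_0$ and $E_1$, separated by the hyperplane $1+d^\top x=0$. The only relation equates the first interval with $[E_0]+[E_1]$.

Thus, (6) states that every interval contains an even number of poles of $H$. This is the parity interlacing property [12] of $sH(s)/(s+1)$. It is necessary by Theorem 4(i). We do not know whether it is sufficient for this single-input class.

## VI. Conclusion

We characterized global exponential stabilizability by proper rational feedback for almost all continuous-time bilinear systems with $4\le m\le n-2$ unconstrained inputs. The characterization is a finite parity condition that involves neither a degree nor a Lyapunov function. Whenever it holds, the controller also withstands fast sampling and small proportional errors. For generic systems with at most three or at least $n-1$ inputs, we proved only necessity. Sufficiency for a prescribed large sampling period and bounds on the degree also remain open.

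## Appendix: Proof of Proposition 5

Let $d=\dim\mathcal B$, and let $G'$ be the pullback of $G$ under a smooth invariant diffeomorphism. All scalar functions below are independent of $\rho$.

We call a function $\theta$ *noncritical* at a point if $\mathrm d\theta\,G'\ne0$ there. We call it *good* if, in addition, the fields
$$X_{ij}=\mathrm d\theta(g_i')\,g_j'-\mathrm d\theta(g_j')\,g_i'$$
and their iterated brackets span the $d$-dimensional space $\ker\mathrm d\theta$. Near a noncritical point, the $X_{ij}$ generate all combinations of the $g_i'$ that are tangent to the level sets of $\theta$.

**Lemma 8.** *The functions that are good at all their noncritical points are dense in the $C^\infty$ topology.*

*Proof.* We first show that every noncritical $k$-jet, $k\ge1$, has a good extension. This statement does not depend on coordinates, so we may take $G'=G$ and an analytic representative $\theta$.

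After renumbering and recombining the fields, we find analytic coordinates $(t,y,\rho)\in J\times\Omega\times\mathbb R$, centered at the point, in which
$$t=\theta-\theta(0),\qquad g_1=\partial_t,\qquad g_i=h_i(t,y)\quad(i\ge2).$$
Here, $J$ is an interval, $\Omega$ is a ball, the $h_i$ have no $t$-component, and $\bar h_2(0),\bar h_3(0)$ are independent.

Let $\tau:\Omega\to J$ be smooth with vanishing $k$-jet at zero. The function $\theta-\tau(y)$ is good at zero exactly if the fields $X_i^\tau=h_i(\tau(y),y)$ are bracket generating at the origin of $\Omega\times\mathbb R$.

Choose $\tau$ such that the orbit of these fields through the origin has maximal dimension $e$. By the orbit theorem [20], $e$ is the largest rank of a map $s\mapsto e^{s_lX^\tau_{i_l}}\cdots e^{s_1X^\tau_{i_1}}(0)$. This rank does not drop under small $C^1$ perturbations. After shrinking $\Omega$, we may therefore assume that $\tau$ is a polynomial. By Nagano's theorem [21], the fields then have a local integral manifold $\mathcal O$ of dimension $e$ through the origin, on which they are bracket generating. It remains to exclude $e<d$.

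Suppose $e<d$. The manifold $\mathcal O$ is a cylinder or a graph over its projection $\bar{\mathcal O}$, and $\dim\bar{\mathcal O}\ge2$. After an invariant change of coordinates and further shrinking, we have $\tau=0$ and $\mathcal O=\Lambda\cap(\Omega\times\mathbb R)$ for a linear subspace $\Lambda$.

We shrink $J\times\Omega$ once more so that $\bar h_2$ and $\bar h_3$ are almost constant. Then, for every vector $v$, there are an index $j\in\{2,3\}$ and a linear form $b$ in $y$ such that $b(v)=0$ and $b(h_j)$ has a positive lower bound.

Since $G$ is bracket generating, it is not tangent to $J\times\mathcal O$. Hence, $v=h_i(t^*,y^*)\notin\Lambda$ for some $i$, $t^*\in J$, and $y^*\in\bar{\mathcal O}\setminus\{0\}$. With $j$ and $b$ chosen for this $v$, set
$$\tau_\delta(y)=t^*\chi(y)\,\varphi\big(b(y-y^*)/\delta\big).$$
Here, $\chi$ and $\varphi$ take values in $[0,1]$ and satisfy $\chi(y^*)=\varphi(0)=1$. The support of $\chi$ lies in a small closed ball in $\Omega\setminus\{0\}$, and that of $\varphi$ lies in $(-1,1)$.

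The support of $\tau_\delta$ lies in a compact convex subset of $\{|b(y-y^*)|<\delta\}$. Its complement in $\bar{\mathcal O}$ is connected because $\dim\bar{\mathcal O}\ge2$. By Chow's theorem, the part of $\mathcal O$ above this complement belongs to the new orbit.

Now follow $X_j^{\tau_\delta}$ from $b(y-y^*)=-\delta$ to $b(y-y^*)=0$, starting in $\mathcal O$ at a point that tends to $(y^*,0)$ as $\delta\to0$. In the variable $s=b(y-y^*)/\delta$, the right-hand side of this equation is
$$\delta\,\frac{h_j}{b(h_j)}\big(t^*\chi(y)\varphi(s),y\big).$$
Up to a translation, the transition map thus tends to the identity in $C^1$.

At the endpoint, the tangent space of the new orbit therefore contains a subspace tending to $\Lambda\cap\ker b$. It also contains vectors tending to $v$ and to $h_j(t^*,y^*)$. The subspace $\Lambda\cap\ker b$ has dimension $e-1$, since $h_j(0,y^*)\in\Lambda$. Moreover, $v\in\ker b\setminus\Lambda$ and $h_j(t^*,y^*)\notin\ker b$. For small $\delta$, the new orbit has dimension at least $e+1$, a contradiction.

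To prove density, work in a chart. Each $d\times d$ minor formed from the $X_{ij}$ and their brackets is smooth in the base point and polynomial in the jet of $\theta$. Suppose $\theta$ is noncritical but not good at some point, so that all minors vanish there.

For any $k\ge1$, freeze the base point and the $k$-jet. By the first part, some minor is a nonzero polynomial in the remaining variables. Hence, it or one of its partial derivatives in these variables vanishes at the jet of $\theta$ and has a nonzero derivative in a variable of order greater than $k$.

Repeat this $d+1$ times, each time with $k$ above the orders of all variables that occurred before. We obtain $d+1$ functions from a fixed countable family that vanish at the jet and have independent differentials. The jet thus lies in one of countably many submanifolds of codimension $d+1$. By Thom's jet transversality theorem [22], the jets of a residual set of functions avoid all of them. ∎

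**Lemma 9.** *Identify a closed chart ball $Q$ with the unit ball, and let $\theta$ be linear and noncritical on $Q$. Let $Y$ be an invariant field supported in $\frac13Q$ with $\mathrm d\theta(Y)=0$. Let finitely many invariant fields $Z$ and $\varepsilon>0$ be given. Then there are an invariant diffeomorphism $\psi$ and a field $U=G'a$, both supported in the interior of $Q$, and a function $\vartheta$ such that $\mathrm d\vartheta(U)=0$ and*
$$\big\|\psi^*\big(Z+\mathrm d\vartheta(Z)U\big)-\big(Z+\mathrm d\theta(Z)Y\big)\big\|\le\varepsilon\quad\text{for each }Z.$$

*Proof.* After scaling, take orthonormal coordinates $(t,y)$ with $t=\theta$, and let $\Omega=\{\|y\|<\frac12\}$. By Lemma 8 and a cutoff, a $C^1$-small diffeomorphism supported in the interior of $Q$ makes $t$ good on $\{|t|\le\frac12\}\times\Omega$. It changes the fields $Z$ arbitrarily little. We absorb it into $\psi$ and take $\vartheta=t$.

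Fix $t$, and denote the fields $X_{ij}$ on the slice $\Omega\times\mathbb R$ by $X_l$. Call a compactly supported invariant field on the slice *traceable* if the flows of all its real multiples can be approximated, in $C^1$ and uniformly for $s\in[0,1]$, by flows of fields
$$\sum_la_l(s,y)X_l,\qquad a_l\in C_c^\infty((0,1)\times\Omega).$$
The fields $aX_l$ with $a\in C_c^\infty(\Omega)$ are traceable.

Traceable fields form a Lie algebra. Indeed, in $C^2$,
$$e^{hX'}e^{hX}=\mathrm{id}+h(X+X')+O(h^2),$$
$$e^{-hX'}e^{-hX}e^{hX'}e^{hX}=\mathrm{id}+h^2[X,X']+O(h^3).$$
These are consistent one-step schemes for $X+X'$ and $[X,X']$ and for their variational equations. Their iterates thus converge to the respective flows in $C^1$. Since each factor tends to the identity in $C^1$, the convergence also holds at intermediate times.

If $\chi\in C_c^\infty(\Omega)$ equals one near the support of $a$, then
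$$a[X_l,X]=[\chi X_l,aX]-\mathrm da(X_l)X.$$
By induction, all compactly supported multiples of iterated brackets are traceable. Since $t$ is good, a partition of unity shows that every compactly supported invariant field on the slice is traceable.

Regard $Y$ as a time-dependent field on $\Omega\times\mathbb R$, with flow $\Xi_t$ starting at $t=-\frac13$. Divide $[-\frac13,\frac13]$ into short intervals and freeze $Y$ and the $X_l$ at each left endpoint. Trace each frozen flow, and run the tracing field in a very short initial part of the interval. As that part shrinks, the time dependence of the $X_l$ becomes negligible. We obtain $U=G'a$, supported in $(-\frac13,\frac13)\times\Omega$ and with $\mathrm dt(U)=0$, whose flow $H_t$ is arbitrarily $C^1$-close to $\Xi_t$, uniformly in $t$.

Define $\psi(t,\cdot)=(t,\psi_t)$ by
$$\psi_t=\mathrm{id}+\beta(t)\big(H_t\circ\Xi_t^{-1}-\mathrm{id}\big),$$
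where $\beta=1$ for $t\le\frac13$ and $\beta=0$ for $t\ge0.45$. Each $\psi_t$ is $C^1$-close to the identity, so $\psi$ is a diffeomorphism. Write $Z\circ\psi=(z_0,z)$, where $z_0$ is the $t$-component. Then
$$\psi^*\big(Z+\mathrm dt(Z)U\big)=\Big(z_0,\ D\psi_t^{-1}z+z_0\,D\psi_t^{-1}\big(U\circ\psi-\partial_t\psi_t\big)\Big).$$
For $t\le\frac13$, differentiating $\psi_t\circ\Xi_t=H_t$ gives $D\psi_t^{-1}(U\circ\psi-\partial_t\psi_t)=Y$. For $t\ge\frac13$, both $U$ and $Y$ vanish and $\partial_t\psi_t$ is small. The estimate follows. ∎

*Proof of Proposition 5.* Let $\mathcal C\subset O$ be a compact set outside which $X_s$ is independent of $s$. At each point, let $\mathfrak g$ be the Lie algebra of traceless endomorphisms of the tangent space that annihilate $\partial_\rho$.

Fix a Riemannian metric on $\mathcal B$, and put $\eta_s(Z)=\langle\bar X_s,\bar Z\rangle/\|\bar X_s\|^2$. Let $\Pi_sZ$ be the part of $\bar Z$ orthogonal to $\bar X_s$. The endomorphism
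$$\Theta_s=(\partial_sX_s)\,\eta_s-\frac{\eta_s(\partial_sX_s)}{d-1}\,\Pi_s$$
lies in $\mathfrak g$, vanishes outside $\mathcal C$, and satisfies $\Theta_sX_s=\partial_sX_s$. The solution of $\partial_sT_s=\Theta_sT_s$, $T_0=I$, thus satisfies $T_sX_0=X_s$.

We factor $T_1$ into shears. Fix $x\in\mathcal C$ and a chart. The covectors $\theta$ on $\mathcal B$ with $\theta\,T_s(x)G(x)=0$ for some $s$ lie in a smooth one-parameter family of subspaces of codimension at least three. They therefore form a null set.

The maps $y\theta$ with $\theta(y)=0$ span $\mathfrak g$. Hence, $\mathfrak g$ has a basis $y_l\theta_l$ of such maps with all $\theta_l$ outside this null set. Choose a ball $Q\subset O$ centered at $x$ and a neighborhood $\mathcal V$ of $I$ such that
$$\theta_l\,S\,T_s(x')\,G(x')\ne0\qquad\text{for all }l,\ S\in\mathcal V,\ s\in[0,1],\ x'\in Q.$$

Cover $\mathcal C$ by the interiors of finitely many balls $\frac13Q$. Take a subordinate partition of unity on $\mathcal C$ with sum at most one, and split each function into many equal parts. Let $s_j(x)$ denote the partial sums. Each factor $T_{s_j}T_{s_{j-1}}^{-1}$ is close to $I$ and equals $I$ outside one ball $\frac13Q$. By the inverse function theorem, it is a product $\prod_l(I+a_l(x)y_l\theta_l)$ with smooth $a_l$ supported in that ball and all partial products in $\mathcal V$.

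Altogether, we obtain
$$T_1=S_q\cdots S_1,\qquad S_j=I+Y_j\,\mathrm d\theta_j,$$
where $\theta_j$ is linear on a ball $Q_j$, the field $Y_j$ is supported in $\frac13Q_j$, and
$$\mathrm d\theta_j(Y_j)=0,\qquad \mathrm d\theta_j\,S_{j-1}\cdots S_1G\ne0\ \text{ on }Q_j.\tag{10}$$

We show by induction on $j$ that there are $\Psi$, $\kappa$, and combinations $Z_1,\dots,Z_m$ of the columns of $\Psi^*G$ with the following property. The field $Z_0=\Psi^*(X_0+G\kappa)$ is arbitrarily close to $S_j\cdots S_1X_0$, and each $Z_i$ is arbitrarily close to $S_j\cdots S_1g_i$. This is trivial for $j=0$.

If the accuracy at stage $j-1$ is high enough, then (10) makes $\theta_j$ noncritical for $G'=\Psi^*G$ on $Q_j$. Apply Lemma 9 to $Z_0,\dots,Z_m$. Replace $\Psi$ by $\Psi\circ\psi$ and each $Z_i$ by $\psi^*(Z_i+\mathrm d\vartheta(Z_i)U)$. Since $U$ is a combination of the columns of $G'$, the new fields have the required form, and they approximate $S_jZ_i$. For $j=q$, we obtain the asserted approximation of $T_1X_0=X_1$.

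Finally, $I+s\,\bar U\,\mathrm d\vartheta$ is invertible for all $s$, because $\mathrm d\vartheta(U)=0$. Switching on each increment of $\kappa$ linearly therefore creates no zero of the projected field. Concatenating these paths and reparametrizing smoothly gives $\kappa_s$. ∎
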